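# Multi-Agent Asynchronous Online Optimization with Delays: the Price of a Missing Message in the Exp-Concave Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-agent asynchronous online optimization in which every feedback is delayed by at most $d$ rounds and the active agent lacks fewer than $\nu$ of the past losses. For strongly convex losses, the analysis of Bao, Wei and Wan (2025) gives $O(\nu\log T)$ regret, however large $d$ is, and without knowledge of $\nu$ or $d$. They ask whether their approach extends to exp-concave losses. We show that neither property survives. Already for one-dimensional least squares with many agents, withholding a *single* past loss from each agent forces $\Omega(T^{1/3})$ regret on every algorithm. More generally, in dimension $n$ the minimax regret is
$$\Theta\big(\nu^{2/3}d^{1/3}\,n\log(T/n)\big)$$
whenever $2\le\nu\le d$, $T\ge nd^2$, and there are at least $d/\nu$ agents, who share a clock and exchange loss functions. The upper bound comes from a new algorithm and holds for all bounded exp-concave losses. Finally, prior information about the delays is necessary: an algorithm with logarithmic regret in the absence of delays can be forced to suffer $\Omega(\sqrt{T/\log T})$ regret by one missing loss per agent.

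## 1 Introduction

In online convex optimization (OCO) [Zinkevich, 2003], a learner repeatedly picks a point $x_t$ in a convex set $\mathcal K\subseteq\mathbb R^n$ and then pays a convex loss $f_t(x_t)$. Its goal is to control the regret
$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
Two curvature conditions make the regret logarithmic. Strong convexity gives $O(\log T)$. Exp-concavity, which also covers least squares, logistic regression and portfolio selection, gives $O(n\log T)$ [Hazan et al., 2007].

In a distributed system, however, successive decisions are made by different agents with different information. In the model of Hsieh et al. [2022], one of $M$ agents is active in round $t$, and it has received the feedback of only a set $\mathcal F_t\subseteq[t-1]$ of rounds. Two numbers describe the asynchrony. The maximum delay $d$ bounds *how long* a feedback can be missing, and $\nu=\max_t(t-|\mathcal F_t|)$ bounds *how many* can be missing at once. We always have $\nu\le d$, and the gap can be large: one lost message gives $\nu=2$ and $d\approx T$.

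Bao et al. [2025] proved that follow-the-delayed-leader (FTDL), which minimizes the sum of the received losses, has $O(d\log T)$ regret for strongly convex losses. FTDL needs no information about the delays. Moreover, their proof uses $d$ only through the inequality $t-|\mathcal F_t|\le d$, so it actually gives $O(\nu\log T)$. They leave open whether their algorithms and analysis extend to exp-concave losses. The natural analogue is $O(\nu n\log T)$, and this rate is achievable by a single agent [Joulani et al., 2013].

In this paper, we show that this analogue is false for multiple agents, and we find the correct rate.

- **Lower bound (Theorem 1).** With at least $d/\nu$ agents and $T\ge nd$, every algorithm has regret $\Omega(\nu^{2/3}d^{1/3}n\log(1+T/(nd)))$ on least-squares losses. This holds even with known $\nu$ and $d$, a global clock, timestamps and shared randomness. Without the logarithmic factor, it also holds for gradient feedback.
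- **Need for prior information (Theorem 2).** With sufficiently many agents, an algorithm that is optimal for short delays is suboptimal by a factor $(d/\nu)^{1/6}$ for long ones.
- **Matching upper bound (Theorem 3).** A new algorithm achieves $O(\nu^{2/3}d^{1/3}n\log(1+T/n))$ for all bounded exp-concave losses.

The table compares the rates for large $T$.

| Losses | Agents | Regret | Source |
|---|---|---|---|
| strongly convex | many | $O(\nu\log T)$ | proof of Bao et al. [2025] |
| exp-concave | one | $O(\nu n\log T)$ | reduction of Joulani et al. [2013] |
| exp-concave | many | $O(dn\log T)$ | reduction of Weinberger and Ordentlich [2002] |
| exp-concave | many | $\Theta(\nu^{2/3}d^{1/3}n\log T)$ | Theorems 1 and 3 |

## 2 Related Work

We review delayed OCO with curved losses first, and then the multi-agent setting.

### 2.1 Delayed OCO with Curved Losses

Weinberger and Ordentlich [2002] run $d$ copies of a non-delayed algorithm in turn. With a global clock this also works for multiple agents, and gives $O(dn\log T)$ for exp-concave losses. Their lower bound repeats each loss several times. When fewer than $\nu$ losses may be missing, that argument yields only a factor $\nu$. Joulani et al. [2013] open a new copy only when all existing copies are waiting for feedback, so a single agent needs at most $\nu$ copies.

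Using one copy and one agent, Qiu et al. [2025] obtain $O(\min\{\nu\log T,\sqrt{d_{\rm tot}}\}+\log T)$ for strongly convex losses, where $d_{\rm tot}$ is the total delay; see also Ryabchenko et al. [2026]. For exp-concave losses their bound is $O(\min\{dn\log T,\sqrt{d_{\rm tot}}\}+n\log T)$, with $d$ in place of $\nu$. Our results show that, with multiple agents, exactly the cube root of the ratio $d/\nu$ is unavoidable.

### 2.2 Multi-Agent OCO with Delays

Hsieh et al. [2022] introduced the model and called $\nu-1$ the maximum unavailability. For convex losses, their tuned delayed dual averaging has $O(\sqrt{\nu T})$ regret. Thus the convex and strongly convex rates both depend on $\nu$ alone, although the exp-concave class lies between these two classes.

Gatmiry and Schneider [2024] study experts problems in which all the sets $\mathcal F_t$ are known in advance. Qiu et al. [2026] obtain nearly optimal exp-concave regret in the different setting of synchronous gossip over a fixed network. The lower bound closest in spirit to ours is that of Cesa-Bianchi et al. [2020]. They show that adversarial activations force linear regret on agents that ignore the network structure. There an agent may miss an unbounded number of losses, whereas here it may miss just one.

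## 3 Our Results

After stating the assumptions, we prove the two lower bounds and then present the algorithm.

### 3.1 Assumptions

The feedback of round $s$ reaches agent $i$ at the end of round $s+d_{s,i}-1$, where $d_{s,i}\ge1$ includes any time spent in relaying. An *instance* specifies the losses, the active agents and the delays.

**Assumption 1.** *The set $\mathcal K\subset\mathbb R^n$ is compact and convex with nonempty interior. Each $f_t$ is continuous, $e^{-f_t}$ is concave, and $\max_{\mathcal K}f_t-\min_{\mathcal K}f_t\le1$.*

The constants are a normalization. An $\alpha$-exp-concave, $G$-Lipschitz loss on a set of diameter $D$ satisfies the assumption after multiplication by $\min\{\alpha,1/(GD)\}$.

**Assumption 2.** *For integers $1\le\nu\le d$, all delays satisfy $d_{s,i}\le d$, and $t-|\mathcal F_t|\le\nu$ for all $t$.*

Unless stated otherwise, the feedback of round $s$ is the function $f_s$, as in FTDL. Agents communicate nothing besides the feedback. A decision may be any measurable function of the round index, a shared random seed, and everything the agent has observed. This includes its own activations and the timestamps, senders and arrival times of its feedback. The letter $c$ denotes positive absolute constants.

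### 3.2 A Lower Bound for All Algorithms

The idea is to hide about $q$ identical large losses among $m$ small losses of slope $\pm\varepsilon$. The small losses have total curvature $m\varepsilon^2$, which is harmless to the adversary when $\varepsilon\approx\sqrt{q/m}$. Strong convexity would rule such losses out.

An algorithm that ignores the large losses pays about $q$. An algorithm that reacts to them moves by about $1/q$ per large loss. By hiding or revealing one large loss, the adversary can then correlate the decision with the sign of the current small loss, which costs $m\varepsilon/q\approx\sqrt{m/q}$. The two costs balance at $q\approx m^{1/3}$.

**Theorem 1.** *Let $2\le\nu\le d$, $T\ge n\nu$, $\mathcal K=[0,1]^n$, and*
$$m=\min\{M,\lfloor d/\nu\rfloor,\lfloor T/(n\nu)\rfloor\}.$$
*For every algorithm there is a fixed instance with least-squares losses, satisfying Assumptions 1 and 2, on which*
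$$\mathbb E R_T\ge c\,n\nu\,m^{1/3}\ln\Big(1+\frac{T}{n\nu m}\Big).$$
*If the feedback is $\nabla f_s(x_s)$ instead of $f_s$, an adversary that chooses $f_t$ after $x_t$ forces $\mathbb ER_T\ge c\,n\nu\,m^{1/3}$ under the same assumptions.*

*Proof.* We construct a random instance independent of the algorithm's seed. Let $\ell=\lfloor\nu/2\rfloor\ge\nu/3$ and $N=\lfloor T/(n\nu m)\rfloor\ge1$. Assume first that $m\ge2^{13}$. Fix an integer $q\ge1$ with $2^{13}q^3\le m$, and put $\varepsilon=\sqrt{q/(8m)}$. Then
$$m\varepsilon^2=q/8,\qquad 8q^2/m\le\varepsilon/4.\tag{1}$$

**The losses.** A *slot* consists of $\ell$ consecutive rounds with the same loss and the same active agent. A *window* consists of $m$ slots, and agent $s$ is active in slot $s$. We devote $N$ consecutive windows to each of the $n$ coordinates. Any remaining rounds have zero loss and no delay.

Across windows we use the classical Beta–Bernoulli construction (see Vovk [2001]). For coordinate $i$, draw $\theta_i$ uniformly from $[0,1]$. For each window of this coordinate, draw independently:

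- a label $\sigma\sim\mathrm{Bernoulli}(\theta_i)$;
- uniform signs $\xi_1,\dots,\xi_m\in\{\pm1\}$;
- a *mark* on each slot, with probability $q/m$;
- a cap $J$, uniform on $\{0,\dots,q\}$.

Let $\mu$ be the posterior mean of $\theta_i$ given the labels of the earlier windows. The first $J$ marked slots (or all of them, if there are fewer) are *large*, and the other slots are *small*. With $x^{(i)}$ denoting coordinate $i$, the loss in slot $s$ is
$$\tfrac18\big(x^{(i)}-\sigma\big)^2\ \text{ if $s$ is large},\qquad\tfrac18\big(\varepsilon(x^{(i)}-\mu)-\xi_s\big)^2\ \text{ if $s$ is small}.$$
Both losses have the form $z^2/8$ with $z$ affine and $|z|\le2$, so Assumption 1 holds. Eight times the derivative of the loss at $x^{(i)}=\mu$ is
$$c_s=2(\mu-\sigma)\ \text{ if $s$ is large},\qquad c_s=-2\varepsilon\xi_s\ \text{ if $s$ is small}.$$

**The delays.** In the *prompt schedule*, the feedback of each slot reaches all agents at the end of that slot. In the *hiding schedule*, there is one exception for each agent $s$ in each window. The feedback of one earlier slot $e$ of the window may reach that agent only at the end of slot $s$. We write $e=0$ if nothing is hidden. In both schedules $t-|\mathcal F_t|\le2\ell\le\nu$, and all delays are at most $m\ell\le d$.

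We choose $e$ window by window. Fix all random draws and delays of the earlier windows. For a sequence $w$ of losses for slots $1,\dots,s-1$ and for $0\le e<s$, let $X_s(w,e)$ be coordinate $i$ of the resulting decision of agent $s$, averaged over the slot and over the seed. For $e\ge1$, this number does not depend on entry $e$ of $w$. Define
$$\mathrm{osc}_s(w)=\max_eX_s(w,e)-\min_eX_s(w,e).$$
The hiding schedule takes $e=0$ if slot $s$ is large. If slot $s$ is small, it takes the smallest $e$ that maximizes $c_sX_s(w,e)$.

**The regret of playing $\mu$.** We compare with the point $(\theta_1,\dots,\theta_n)$. Playing $\mu$ has expected regret $\frac\ell8\mathbb E(\theta_i-\mu)^2$ in a large slot, and $-\frac\ell8\varepsilon^2\mathbb E(\theta_i-\mu)^2$ in a small slot. The slot types are independent of $\theta_i$, $\mu$, $\sigma$ and the signs.

Let $U$ be the number of marks in a window. It has mean $q$ and variance at most $q$, so
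$$\mathbb E\min\{q,U\}=q-\tfrac12\mathbb E|U-q|\ge q/2.$$
Since $\min\{J,U\}\ge(J/q)\min\{q,U\}$, a window has at least $q/4$ large slots in expectation.

In the $k$-th window of a coordinate, the expected posterior variance is $\mathbb E(\theta_i-\mu)^2=1/(6(k+1))$. Its sum over all windows is
$$H=\sum_{k=1}^N\frac n{6(k+1)}\ge\frac n{12}\ln(1+N).$$
Let $\bar x_s$ be the value of $X_s$ at the realized $w$ and $e$. By convexity of the losses and (1),
$$\frac8\ell\,\mathbb ER_T\ge\frac{qH}8+\sum_{\text{all slots}}\mathbb E\big[c_s(\bar x_s-\mu)\big].\tag{2}$$

The next lemma controls the last sum. It uses a hybrid argument over neighboring data sets, as is common in differential privacy [Dwork et al., 2006].

**Lemma 1.** *Let $\omega_s$ be the expectation of $\mathrm{osc}_s$ at the realized $w$. Then $\mathbb E[c_s(\bar x_s-\mu)]$ is at least $-8q^2\omega_s/m$ under the prompt schedule, and at least $\varepsilon\omega_s/4$ under the hiding schedule.*

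*Proof of Lemma 1.* For $0\le j\le q$, let $w^j$ be the losses of slots $1,\dots,s-1$ obtained with cap $j$ and the same label, signs and marks. The realized sequence is $w^J$. Since $J$ is uniform and independent of the other draws,
$$\mathbb E\sum_{j=0}^q\mathrm{osc}_s(w^j)=(q+1)\omega_s.$$
The sequences $w^{j-1}$ and $w^j$ are either equal or differ in exactly one slot $e$. In the second case $X_s(w^{j-1},e)=X_s(w^j,e)$. In both cases,
$$|X_s(w^j,0)-X_s(w^{j-1},0)|\le\mathrm{osc}_s(w^j)+\mathrm{osc}_s(w^{j-1}).$$
Summing over $j$ gives
$$|X_s(w^J,0)-X_s(w^0,0)|\le2\sum_{j=0}^q\mathrm{osc}_s(w^j).\tag{3}$$

Consider first the event that $s$ is large. Given the earlier windows, $\sigma$ has mean $\mu$ and is independent of the pair formed by this event and $w^0$. Hence
$$\mathbb E\big[\mathbf 1\{s\text{ large}\}\,c_s\,(X_s(w^0,0)-\mu)\big]=0.$$
A large slot must be marked, and the mark of slot $s$ is independent of all the $w^j$. By (3) and $|c_s|\le2$, this event therefore contributes at least
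$$-4\frac qm(q+1)\omega_s\ge-\frac{8q^2}m\omega_s.$$

On the event that $s$ is small, average over the independent sign $\xi_s$. The average of $c_s(\bar x_s-\mu)$ is zero under the prompt schedule and $\varepsilon\,\mathrm{osc}_s(w^J)$ under the hiding schedule. Slot $s$ is unmarked, and hence small, with probability at least $1/2$, independently of $w^J$. Under the hiding schedule this event thus contributes at least $\varepsilon\omega_s/2$. The lemma follows from (1). ∎

By (2) and Lemma 1, the hiding schedule gives $\mathbb ER_T\ge\ell qH/64$. Take $q=\lfloor(m/2^{13})^{1/3}\rfloor$ and use $\ln(1+\lfloor z\rfloor)\ge\frac12\ln(1+z)$ for $z\ge1$. This gives the claimed bound on average, and hence for some fixed instance.

If $m<2^{13}$, let each window be a single large slot and use the prompt schedule. Then $\mathbb E[c_s(\bar x_s-\mu)]=0$ and $\mathbb ER_T\ge\ell H/8$, which suffices.

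**Gradient feedback.** Use one window per coordinate, so that $\mu=1/2$ and $|c_s|\le1$. In a round $t$ of slot $s$, use the loss
$$f_t(x)=\tfrac19\big(c_sz+c_s^2z^2/12\big),\qquad z=x^{(i)}-x_t^{(i)}.$$
As a function of $z\in[-1,1]$, it satisfies $f''=c_s^2/54\ge(f')^2$ and $|f'|\le1$, so Assumption 1 holds. Its gradient at $x_t$ is $c_s/9$ times the $i$-th basis vector, whatever $x_t$ is. Thus Lemma 1 holds verbatim, with $w$ denoting the sequence of gradients.

Compare with the point whose $i$-th coordinate is the label $\sigma$ of window $i$. Nine times the regret of round $t$ is at least
$$c_s(x_t^{(i)}-\mu)+c_s(\mu-\sigma)-c_s^2/12.$$
By Lemma 1, the first term has nonnegative expected sum. The other two terms total $5/12$ in a large slot and have mean $-\varepsilon^2/3$ in a small slot. Hence
$$9\,\mathbb ER_T\ge n\ell\Big(\frac{5q}{48}-\frac q{24}\Big)=\frac{n\ell q}{16}.$$
For $m<2^{13}$, a single large slot per coordinate again suffices. ∎

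**Remark 1.** Take $n=1$, $\nu=2$, $d=T$ and $M\ge T/2$. No agent ever lacks more than one past loss, and each agent knows which round it lacks. The regret is nevertheless $\Omega(T^{1/3})$. On the same schedules, FTDL has $O(\log T)$ regret for strongly convex losses.

The obstacle is that an agent does not know what the *other* agents lack. If all the sets $\mathcal F_t$ were known in advance, greedy coloring would split the rounds into $\nu$ non-delayed games, and the regret would be $O(\nu n\log T)$.

### 3.3 The Price of Having No Prior Information

The same construction shows that no single algorithm is optimal for all delays.

**Theorem 2.** *Let $2\le\nu\le d\le T/n$, $M\ge T$, $\mathcal K=[0,1]^n$, $A\ge1$, and $\Lambda=n\ln(1+T/(nd))$. Suppose that an algorithm has $\mathbb ER_T\le A\nu\Lambda$ on every least-squares instance that satisfies Assumption 1 and has delays at most $\nu/2$. Then on some least-squares instance satisfying Assumptions 1 and 2,*
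$$\mathbb ER_T\ge c\,\Lambda\sqrt{\nu d/A}.$$

*Proof.* Let $m=\lfloor d/\nu\rfloor$ and $q=\lceil10^4A\rceil$. It suffices to prove $\mathbb ER_T\ge c\nu\Lambda\sqrt{m/q}$. If $m<2^{13}q^3$, then $\sqrt{m/q}=O(m^{1/3})$, and this follows from Theorem 1.

Otherwise, use the construction above with this $q$, but assign every slot of every window to a new agent. Nothing is hidden from an agent before its own window. Therefore the functions $X_s$, and the sum $W$ of $\omega_s$ over all slots, are the same under both schedules.

We have $H\ge\Lambda/24$, so the choice of $q$ gives $A\nu\Lambda\le\ell qH/128$. The prompt schedule has delays at most $\ell\le\nu/2$. Hence (2) and Lemma 1 imply
$$\frac{qH}{16}\ge\frac{qH}8-\frac{8q^2}mW,\qquad\text{that is,}\qquad W\ge\frac{mH}{128q}.$$
Under the hiding schedule, they then give $\mathbb ER_T\ge\ell\varepsilon W/32\ge c\nu\Lambda\sqrt{m/q}$. ∎

**Remark 2.** Our lower bounds do not exclude an algorithm with $O(dn\log T)$ regret for every unknown $d$. However, when $T\ge(nd)^2$, such an algorithm satisfies the hypothesis with $A=O(1)$. It therefore suffers $\Omega(\sqrt{\nu d}\,n\log T)$ regret, which is $(d/\nu)^{1/6}$ times the minimax rate.

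For $n=1$, $\nu=2$ and $d=T$, the theorem says that a regret bound $R_0\ge1$ without delays implies regret $\Omega(\sqrt{T/R_0})$ with one missing loss. With $R_0=O(\log T)$, almost all the benefit of exp-concavity is lost.

### 3.4 Censored Exponential Weights

The lower bound suggests that an algorithm should react to many losses of a given size, but not to a few. We first design a scalar betting rule with this property at all scales. We then apply it to every pair of points of $\mathcal K$.

Let $\rho>0$ be a sufficiently small absolute constant. In the lemmas below, $O(\cdot)$ hides absolute constants that do not depend on $\rho$. Set
$$B=\lceil4\nu^{2/3}d^{1/3}\rceil,\qquad\eta=\rho/B,\qquad\delta=\eta\nu.$$
Then
$$B\ge4\nu,\qquad\nu^2d\le B^3,\qquad\delta\le\rho/4,\qquad\eta\delta^2d\le\rho^3.\tag{4}$$

**The censored bet.** Let $g$ be a finite sequence in $[-1,1]$. An entry has *level* $j\ge0$ if its absolute value lies in $(2^{-j-1},2^{-j}]$. *Censoring* replaces the first $B$ entries of each level by zero, and the remaining nonzero entries *survive*. Discarding a few large gradients is a known device against outliers [van Erven et al., 2021]; here it provides stability.

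Consider the partial sums of the censored sequence, including the empty sum. Let $\tilde S$ be the last of them, $\tilde S^+$ the largest and $\tilde S^-$ the smallest, and put $Y=\max\{\tilde S^+,-\tilde S^-\}$. Define
$$r(g)=\chi(Y)\,\big(4\tilde S-\tilde S^+-\tilde S^-\big),\qquad\chi(Y)=\min\{1,(2-Y/B)_+\}.$$

**The exponential bet.** Fix a $C^2$ function $\kappa:\mathbb R\to[0,1]$ that equals $0$ on $[-\frac12,\frac12]$ and $1$ outside $(-1,1)$. For $0\le t\le d$, let
$$\Psi_t(u)=u+\kappa(u/\rho)\big(e^{u+\rho^2(1-t/d)}-1-u\big).$$
For a sequence $g$ of length $t-1<d$, define
$$h(g)=\Psi_t'\Big(\eta\sum_sg_s\Big)+32\eta\,r(g).$$

**The rule within a block.** Consider a block of at most $d$ rounds, numbered from $1$, and a probability measure $P$ on $\mathcal K$ known to all agents. The symbols $\mathbb E_x,\mathbb E_y,\mathbb E_z$ denote integration against $P$. In round $t$, the active agent sets $\hat f_s=f_s$ if it has received round $s<t$ of the block, and $\hat f_s=0$ otherwise. It computes
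$$\hat Z_s(y)=\mathbb E_x\exp\Big(\eta\sum_{j\le s}\big(\hat f_j(y)-\hat f_j(x)\big)\Big)\quad(0\le s<t),\qquad\hat Q_t=1/\hat Z_{t-1},$$
$$h_t(x,y)=h\Big(\big(\hat f_s(y)-\hat f_s(x)\big)_{s<t}\Big),\qquad\hat\gamma_t(y)=\pi\Big(\max_{s<t}|\ln\hat Z_s(y)|\Big),$$
where $\pi(v)=\min\{1,(v/\rho-1)_+\}$. It then plays $x_t=\mathbb E_x[x\,p_t(x)]$, where
$$p_t(x)=\mathbb E_y\Big[\hat\gamma_t(y)^2\hat Q_t(x)+\big(1-\hat\gamma_t(y)^2\big)h_t(x,y)\Big]+\big(1-\hat\gamma_t(x)^2\big)\big(1-\mathbb E_zh_t(z,x)\big).\tag{5}$$
Here $\hat Q_t$ is the exponential-weights density of the received losses. The mass that starts at $y$ places the bets $h_t(\cdot,y)$ against $y$. It switches to $\hat Q_t$ once the weight of $y$ has changed noticeably.

> **Algorithm 1: Censored Exponential Weights (Agent $i$)**
>
> 1. Split the rounds into consecutive blocks of length $d$.
> 2. Store each loss, with its timestamp, when it arrives.
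> 3. When active in block $b$:
>    - let $L$ be the sum of all losses in blocks $b-2,b-4,\dots$;
>    - let $P$ have density proportional to $e^{-\eta L}$ on $\mathcal K$;
>    - play $\mathbb E_x[x\,p_t(x)]$, where $t$ is the position in the block and $p_t$ is given by (5).

Every agent has received blocks $1,\dots,b-2$ before block $b$ starts, so all agents use the same $P$.

**Theorem 3.** *Under Assumptions 1 and 2, for any number of agents, Algorithm 1 plays points of $\mathcal K$ and ensures*
$$R_T\le n+\frac{2nB}\rho\ln\Big(1+\frac Tn\Big).$$
*For $T\ge n$, this is $O(\nu^{2/3}d^{1/3}n\ln(1+T/n))$.*

*Proof.* We begin with two scalar lemmas. Fix $g_1,\dots,g_k\in[-1,1]$ with $k\le d$. For each $t\le k$, let $\hat g^t$ be obtained from $(g_1,\dots,g_{t-1})$ by replacing at most $\nu-1$ entries with zero. Write
$$r_t=r(\hat g^t),\quad h_t=h(\hat g^t),\quad S_t=\sum_{s\le t}g_s,\quad S_t^*=\max_{s\le t}|S_s|,\quad u_t=\eta S_t.$$

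**Lemma 2.** *We have $|r_t|\le5B$, and $r_t=0$ whenever $S^*_{t-1}\ge5B$. Moreover, with $V=\sum_{t\le k}g_t^2$,*
$$\sum_{t\le k}r_tg_t\ge\tfrac1{16}\min\{S_k^*,B\}^2-840BV.$$

*Proof of Lemma 2.* For any sequence, $|r|\le5Y\chi(Y)\le5\min\{Y,B\}$. Censoring removes total absolute value at most $B\sum_j2^{-j}=2B$. Hence the censored partial sums of $\hat g^t$ differ from the $S_s$ by at most $2B+\nu\le3B$. If $S^*_{t-1}\ge5B$, then $Y\ge2B$ for $\hat g^t$, and $r_t=0$.

For the main claim, assume $V>0$ and let $\tau=\sqrt{V/B}$. Let $\tilde g$ be the censored version of $(g_1,\dots,g_k)$. Let $\tilde S_t,\tilde S_t^\pm,Y_t$ refer to its first $t$ entries. Put $r_t^\circ=r(g_1,\dots,g_{t-1})$ and $\bar Y=\min\{Y_k,B\}$.

*Step 1: the missing entries.* If level $j$ contains a survivor, then $B4^{-j-1}<V$. Thus every survivor has absolute value at most $2\tau$. Replacing one entry by zero removes at most one survivor and creates none. Hence the censored partial sums of $\hat g^t$ and of $(g_1,\dots,g_{t-1})$ differ by at most $2\nu\tau$.

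In the supremum norm on partial sums, $4\tilde S-\tilde S^+-\tilde S^-$ is $6$-Lipschitz, and its absolute value is at most $10B$ wherever $\chi>0$. The factor $\chi(Y)$ is $(1/B)$-Lipschitz. Therefore $r$ is $16$-Lipschitz, and by (4),
$$\sum_t|r_t-r_t^\circ||g_t|\le32\nu\tau\sqrt{dV}\le32BV.\tag{6}$$

*Step 2: the censored entries.* Entries larger than $\tau$ in absolute value have total absolute value at most $V/\tau=B\tau$. The other censored entries, summed level by level, total at most $B(\tau+\tau+\tau/2+\cdots)=3B\tau$. Thus
$$\sum_t|g_t-\tilde g_t|\le4\sqrt{BV}.\tag{7}$$
Since $|r_t^\circ|\le5\bar Y$, it follows that
$$\sum_t|r_t^\circ||g_t-\tilde g_t|\le20\bar Y\sqrt{BV}\le\bar Y^2/8+800BV.\tag{8}$$

*Step 3: the survivors.* We use the pathwise form of Doob's inequality [Acciaio et al., 2013], which we rederive. First, $2\sum_{s\le t}\tilde S_{s-1}\tilde g_s\ge\tilde S_t^2-V$. Next, $\tilde S_s=\tilde S^+_s$ whenever the maximum increases at $s$, so summation by parts gives
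$$\sum_{s\le t}\tilde S^+_{s-1}\tilde g_s=\tilde S_t^+\tilde S_t-\sum_{s\le t}\tilde S_s^+(\tilde S_s^+-\tilde S^+_{s-1})\le\tilde S_t^+\tilde S_t-\tfrac12(\tilde S_t^+)^2.$$
Subtracting and completing the square yields
$$\sum_{s\le t}(2\tilde S_{s-1}-\tilde S^+_{s-1})\tilde g_s\ge(\tilde S_t^+)^2/4-V.$$
Adding the same inequality for $-\tilde g$ gives
$$G_t:=\sum_{s\le t}\big(4\tilde S_{s-1}-\tilde S^+_{s-1}-\tilde S^-_{s-1}\big)\tilde g_s\ge Y_t^2/4-2V.$$
The sequence $\chi_t=\chi(Y_t)$ is nonincreasing, starts at $1$, and decreases at time $t$ only if $Y_t>B$. Hence
$$\sum_{t\le k}r_t^\circ\tilde g_t=\sum_{t\le k}(\chi_{t-1}-\chi_t)G_t+\chi_kG_k\ge\bar Y^2/4-2V.\tag{9}$$

Combining (6), (8) and (9) gives $\sum_tr_tg_t\ge\bar Y^2/8-834BV$. Finally, (7) implies $\min\{S_k^*,B\}^2\le2\bar Y^2+32BV$, which proves the lemma. ∎

**Lemma 3.** *We have $h_t=(1+O(\rho))e^{u_{t-1}}$ and*
$$\eta\sum_{t\le k}\Big(h_tg_t+\tfrac1{64}e^{u_{t-1}}g_t^2\Big)\ge e^{u_k}-1.$$

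*Proof of Lemma 3.* For $|u|\le\rho$, the function $e^{u+\rho^2(1-t/d)}-1-u$ is nonnegative and $O(\rho^2)$, and its first two derivatives are $O(\rho)$ and $O(1)$. For $|u|\ge\rho$, we have $\Psi_t(u)=e^{u+\rho^2(1-t/d)}-1$. These two observations give, for all $u$,
$$\Psi_t'(u)=(1+O(\rho))e^u,\qquad|\Psi_t''(u)|\le O(e^u)\,\mathbf 1\{|u|\ge\rho/2\},$$
$$\Psi_t(u)\ge e^u-1-\min\{|u|,\rho\}^2,\qquad\Psi_{t-1}(u)-\Psi_t(u)\ge\frac{\rho^2}de^u\,\mathbf 1\{|u|\ge\rho\}.$$

Let $\hat u_t$ be $\eta$ times the sum of $\hat g^t$. It lies within $\delta$ of every point between $u_{t-1}$ and $u_t$. By Lemma 2, $32\eta|r_t|\le160\rho$, and $r_t\ne0$ only if $|u_{t-1}|<5\rho$. This proves the first claim.

Let $\bar u=\min\{\eta S_k^*,\rho\}$. Apply Lemma 2 up to the first time at which $|S_t|\ge5B$, or up to $k$ if there is no such time. In these rounds $e^{u_{t-1}}\ge1/2$, and in all later rounds $r_t=0$. For small $\rho$ we obtain
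$$32\eta^2\sum_{t\le k}r_tg_t\ge2\bar u^2-O(\rho)\,\eta\sum_{t\le k}e^{u_{t-1}}g_t^2\ge2\bar u^2-\frac\eta{128}\sum_{t\le k}e^{u_{t-1}}g_t^2.\tag{10}$$

Next, the mean value theorem and $\delta\le\rho/4$ give
$$\Psi_t(u_t)-\Psi_{t-1}(u_{t-1})\le\eta\Psi_t'(\hat u_t)g_t+e^{u_{t-1}}\Big(O(\eta\delta)|g_t|\,\mathbf 1\{|u_{t-1}|\ge\tfrac\rho4\}-\frac{\rho^2}d\mathbf 1\{|u_{t-1}|\ge\rho\}\Big).$$
By the AM–GM inequality and (4),
$$O(\eta\delta)|g_t|\le\eta g_t^2/128+O(\rho^3/d).$$
In rounds with $|u_{t-1}|\ge\rho$, the term $O(\rho^3/d)$ is absorbed by $-\rho^2/d$. In rounds with $\rho/4\le|u_{t-1}|<\rho$, it contributes $O(\rho^3)$ in total. If any such round exists, then $\bar u\ge\rho/4$, so this total is at most $\bar u^2$. Summing over $t$ and using $\Psi_0(0)=0$, we get
$$e^{u_k}-1-\bar u^2\le\Psi_k(u_k)\le\eta\sum_{t\le k}\Big(\Psi_t'(\hat u_t)g_t+\tfrac1{128}e^{u_{t-1}}g_t^2\Big)+\bar u^2.$$
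Together with (10), this proves the lemma. ∎

The main step is that a whole block satisfies the usual exponential-weights inequality, with no additive error.

**Lemma 4.** *In a block of $k\le d$ rounds, each $p_t$ is a probability density with respect to $P$, and*
$$\sum_{t\le k}f_t(x_t)\le-\frac1\eta\ln\mathbb E_x\exp\Big(-\eta\sum_{t\le k}f_t(x)\Big).$$

*Proof of Lemma 4.* Using the true losses, define
$$g_t(x,y)=f_t(y)-f_t(x),\qquad u_t=\eta\sum_{s\le t}g_s,\qquad Z_t(y)=\mathbb E_xe^{u_t(x,y)},\qquad\Phi_t=\frac{\ln Z_t}\eta.$$
The true exponential-weights density in round $t$ is $Q_t=1/Z_{t-1}$, and $e^{u_{t-1}(x,y)}=Q_t(x)/Q_t(y)$. Let $v_t$ be the variance of $f_t$ under $Q_t$, and let
$$\gamma_t(y)=\pi\Big(\delta+\max_{s\le t}|\ln Z_s(y)|\Big).$$
The sequence $\gamma_t$ is nondecreasing, with $\gamma_0=0$. Since $|\ln\hat Z_s-\ln Z_s|\le\delta$ for $s<t$,
$$e^{-\delta}\le\hat Q_t/Q_t\le e^\delta,\qquad0\le\gamma_{t-1}^2-\hat\gamma_t^2\le4\delta\gamma_{t-1}/\rho.\tag{11}$$

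Call $y$ *open* in round $t$ if $\hat\gamma_t(y)<1$, and let $o_t(y)$ be the indicator of this. If $y$ is not open, then $\gamma_{t-1}(y)=\hat\gamma_t(y)=1$. If $y$ is open, then $|\ln Z_{t-1}(y)|\le3\rho$, so Lemma 3 gives
$$Q_t(y)=1+O(\rho),\qquad h_t(x,y)=(1+O(\rho))\,Q_t(x).\tag{12}$$

*Step 1: the gain from exp-concavity.* The function (5) integrates to one. By (11) and (12), its first term is $(1+O(\rho))Q_t(x)$. Its second term vanishes unless $x$ is open, and in that case it is $O(\rho)Q_t(x)$. Hence $p_t\ge Q_t/2$. In particular, $p_t$ is a density and $x_t\in\mathcal K$.

The variance $v$ of $f_t$ under $p_t$ therefore lies in $[v_t/2,1/4]$. We have $e^z\ge1+z+z^2/3$ for $z\ge-1$, and $\ln(1+v/3)\ge v/4$. By exp-concavity,
$$f_t(x_t)\le-\ln\mathbb E_x[p_te^{-f_t}]\le\mathbb E_x[p_tf_t]-v_t/8.\tag{13}$$

*Step 2: the two strategies.* Define
$$a_t(y)=\mathbb E_x[h_t(x,y)g_t(x,y)],\qquad b_t(y)=\mathbb E_x[\hat Q_t(x)g_t(x,y)],$$
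$$w_t(y)=\mathbb E_x\big[e^{u_{t-1}(x,y)}g_t(x,y)^2\big].$$
Expanding (5) gives
$$\mathbb E_x[p_tf_t]=\mathbb E_y\big[f_t-(1-\hat\gamma_t^2)a_t-\hat\gamma_t^2b_t\big].\tag{14}$$
Fix $y$. Lemma 3, applied to each prefix and integrated over $x$, shows that
$$\Gamma_t:=\sum_{s\le t}\Big(a_s+\frac{w_s}{64}\Big)-\Phi_t\ge\frac{Z_t-1-\ln Z_t}\eta\ge0.\tag{15}$$
For $b_t$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\Phi_t-\Phi_{t-1}\le\mathbb E_x[Q_tg_t]+\eta v_t$. After centering $f_t$ under $Q_t$, (11) and Cauchy–Schwarz give $|b_t-\mathbb E_x[Q_tg_t]|\le2\delta\sqrt{v_t}$. Since $\eta\le\delta\le1/64$,
$$b_t\ge\Phi_t-\Phi_{t-1}-v_t/32-64\delta^2.\tag{16}$$

*Step 3: the switch.* If $y$ is open, then (11), (12) and Cauchy–Schwarz give $|a_t-b_t|\le O(\rho)\sqrt{w_t}$. Hence, for every $y$,
$$(\gamma_{t-1}^2-\hat\gamma_t^2)\,|a_t-b_t|\le O(\delta\gamma_k)\,o_t\sqrt{w_t}\le o_tw_t/64+O(\delta^2\gamma_k^2).$$
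We use this to replace $\hat\gamma_t$ by $\gamma_{t-1}$. We then substitute the definition of $\Gamma_t$ and (16), and use $1-\gamma_{t-1}^2\le o_t$. The result is
$$\sum_{t\le k}\big[(1-\hat\gamma_t^2)a_t+\hat\gamma_t^2b_t\big]\ge\Phi_k-\sum_{t\le k}\frac{o_tw_t+v_t}{32}+\Delta-O(\delta^2d)\,\gamma_k^2,\tag{17}$$
where
$$\Delta=\sum_{t\le k}(1-\gamma_{t-1}^2)(\Gamma_t-\Gamma_{t-1})=\sum_{t\le k}(\gamma_t^2-\gamma_{t-1}^2)\Gamma_t+(1-\gamma_k^2)\Gamma_k.$$
If $\gamma_t>\gamma_{t-1}$, then $|\ln Z_t|>\rho-\delta\ge\rho/2$, and (15) gives $\Gamma_t\ge\rho^2/(12\eta)$. Thus $\Delta\ge\gamma_k^2\rho^2/(12\eta)$. By (4), $\delta^2d\le\rho^3/\eta$. For small $\rho$, the last two terms of (17) therefore have a nonnegative sum.

*Step 4: averaging over $y$.* By (12),
$$\mathbb E_y[o_tw_t]\le(1+O(\rho))\,\mathbb E_x\mathbb E_y\big[Q_t(x)Q_t(y)g_t^2\big]=(1+O(\rho))\,2v_t\le3v_t.$$
So the average over $y$ of the subtracted sum in (17) is at most $\sum_tv_t/8$, which the gain in (13) cancels. Combining (13), (14) and (17) yields
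$$\sum_{t\le k}f_t(x_t)\le\mathbb E_y\Big[\sum_{t\le k}f_t(y)-\Phi_k(y)\Big].$$
For every $y$, the bracket equals the right-hand side of the lemma. ∎

It remains to add up the blocks. Let $L_{\rm odd}$ and $L_{\rm even}$ be the sums of the losses in the odd and even blocks, and let $P_0$ be uniform on $\mathcal K$. The bounds of Lemma 4 telescope within each parity:
$$\sum_{t=1}^Tf_t(x_t)\le-\frac1\eta\ln\int e^{-\eta L_{\rm odd}}\,dP_0-\frac1\eta\ln\int e^{-\eta L_{\rm even}}\,dP_0.$$
We finish with the volume argument of Blum and Kalai [1999] and Hazan et al. [2007]. Let $x^*$ be a best fixed decision, and let $\beta=n/(n+T)$. The set $(1-\beta)x^*+\beta\mathcal K$ has $P_0$-measure $\beta^n$. On this set, $f_t\le f_t(x^*)+\beta$ for all $t$. Therefore $R_T\le\beta T+(2n/\eta)\ln(1/\beta)$, which proves the theorem. ∎

**Remark 3.** Suppose that $2\le\nu\le d$, $M\ge d/\nu$ and $T\ge nd^2$. Then $m=\lfloor d/\nu\rfloor$ in Theorem 1, and $\ln(1+T/(nd))\ge\frac12\ln(1+T/n)$. So Theorems 1 and 3 match up to an absolute constant, and the minimax regret is $\Theta(\nu^{2/3}d^{1/3}n\log(T/n))$. Unlike FTDL, Algorithm 1 uses the round index and timestamps, both of which the lower bound allows. We make no claim about its computational efficiency.

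### 3.5 Extension to Unbounded Delays

When only $\nu$ is bounded, a simpler algorithm is nearly optimal, and it needs neither a clock nor timestamps. Let $T\ge n\nu$. The active agent plays the mean of the density proportional to $\exp(-\eta\sum_{s\in\mathcal F_t}f_s)$ on $\mathcal K$, where now $\eta$ is any rate with $\delta=\eta\nu\le1/64$. This is the exponentially weighted algorithm of Hazan et al. [2007] with a reduced learning rate.

Treat the whole horizon as one block, with $P=P_0$ and $p_t=\hat Q_t\ge Q_t/2$. The proofs of (13) and (16) apply unchanged. Since $\mathbb E_x[\hat Q_tf_t]=f_t(y)-b_t(y)$, they give
$$f_t(x_t)\le f_t(y)-\Phi_t(y)+\Phi_{t-1}(y)+64\delta^2.$$
Let $\Lambda_0=n\ln(1+T/n)$. Summing over $t$ and using the volume argument, we obtain
$$R_T\le n+\Lambda_0/\eta+64\eta^2\nu^2T.$$
Choose $\eta=\min\{1/(64\nu),(\Lambda_0/(\nu^2T))^{1/3}\}$. Together with the trivial bound $R_T\le T$, this yields
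$$R_T=O\big((\nu\Lambda_0)^{2/3}T^{1/3}\big).$$
For $\nu\ge2$, $d\ge T/n$ and $M\ge T/(n\nu)$, Theorem 1 gives $\Omega((\nu n)^{2/3}T^{1/3})$. Hence this rate is optimal up to a factor $O(\log^{2/3}T)$, also in the original model without a global counter.

## 4 Conclusion and Future Work

We determined the minimax regret of multi-agent asynchronous exp-concave optimization in terms of the number of missing losses and the maximum delay, for sufficiently many agents with a shared clock. For strongly convex losses, only the number of missing losses matters and no tuning is needed. For exp-concave losses, the optimal regret grows with the cube root of the delay even if only one loss is missing. Attaining this rate requires prior information about the delays.

Several questions remain open.

- For $M<d/\nu$, we prove that the price of having several agents is at least of order $M^{1/3}$. Letting each agent learn alone costs a factor $M$, and we do not close this gap.
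- For bounded $d$, we do not know whether the rate of Theorem 3 can be reached without a clock, or from gradients alone.
- Our lower bounds concern agents that exchange losses or gradients. They do not cover agents that attach further information to their messages, and it would be useful to know how much such information restores the $O(\nu n\log T)$ rate.
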